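\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Uniqueness and Absolute Continuity of Dynamic Optimal Transport between Color Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dynamic optimal transport interpolates between color images, or other vector-valued measures, by moving mass in space and exchanging it between channels. For gray-value images, the theorems of Brenier and McCann guarantee that the interpolation is unique and consists of densities. They rest on a static formulation which is not available for color images. We prove both conclusions in the vector-valued case, for every initial image of finite entropy and every final measure. This covers the logarithmic, geometric, harmonic and upwind mobilities. If the initial image is bounded away from zero, it also covers the arithmetic mean and the RGB model of Fitschen, Laus and Steidl. No regularity of the minimizer is assumed. The proof compares a minimizer with its Gaussian blur at a time-dependent scale, which yields an entropy bound and a renormalization property. Finally, we show that each of these models has smooth positive images whose unique interpolation leaves the RGB cube.
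\end{abstract}

\section{Introduction}

The interpolation of gray-value images by the dynamic transport model of Benamou and Brenier \cite{BB00} has a firm basis. If the initial measure has a density, then the minimizer is unique and has a density at each time $t<1$. On a convex domain, its values never exceed the largest value of the two given images \cite{Br91,Mc97}. These facts are derived from the static Kantorovich problem.

Fitschen, Laus and Steidl \cite{FLS16} extended the model to RGB images by letting mass flow also between the three channels. They proved existence for their discrete problem and raised two questions. The first is uniqueness. The energy is not strictly convex, and convexity only shows that two minimizers have the same velocity \cite[Proposition~3, Remark~4]{FLS16}. The second is the gamut problem: do the intermediate images stay in the RGB cube? They observed small violations and considered numerical errors to be the likely cause. In the continuum there is a more basic question, namely whether the intermediate objects are functions at all. Since some exchange laws require the channels to meet, a minimizer might prefer to concentrate its mass.

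Related models of vector-valued transport were proposed by Chen, Georgiou and Tannenbaum \cite{CGT18}. With the logarithmic mean as mobility, such distances underlie the gradient structures of Markov chains and linear reaction-diffusion systems \cite{Ma11,Mi11}. Craig, Garc\'ia Trillos and Nikoli\'c \cite{CGN25} proved the existence of minimizers for a general class of means. They also showed that the natural static distances differ from the dynamic one. For the Hellinger--Kantorovich distance, which has a static formulation, uniqueness of geodesics starting from a density is due to Liero, Mielke and Savar\'e \cite{LMS16}. A criterion based on a regular dual solution is given in \cite[Theorem~2.3]{CPSV18}. To our knowledge, no general uniqueness theorem was available for the color models.

In this paper we answer the three questions for the continuum models with quadratic cost. Our main result, Theorem~\ref{thm:main}, states that a minimizer starting from an image of finite entropy is unique and is a continuous curve in $L^1$ for $t<1$. Depending on the model, either no further assumption or a positive lower bound on the initial image is required. For arbitrary measures, two different minimizers cannot meet at an intermediate time. In contrast, Theorem~\ref{thm:gamut} shows that the maximum principle fails.

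The proof of the main result uses that the energy is convex and invariant under spatial translations. Perturbing a geodesic by a heat flow of time-dependent duration is an idea of Baradat and Monsaingeon \cite{BM20}, developed in \cite{MTV23} and related to the Eulerian calculus of \cite{OW05,DS08}. For the logarithmic mean, convexity of the entropy was studied by such methods in \cite{EM12,LM13}. These works use the gradient flow of the entropy. Our blur acts only in space, so that the entropy produced by the color exchange has to be controlled separately. Moreover, we keep the defect in Jensen's inequality. It gives a weak Sobolev estimate for the velocity, in the spirit of Brenier's estimates for generalized Euler flows \cite{Br99}. This estimate suffices for a commutator argument of DiPerna--Lions type \cite{DL89}, with the minimizer itself as reference measure.

Section~\ref{sec:model} introduces the models and states the main theorem. The blur is analyzed in Section~\ref{sec:blur}, and the theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:gamut} treats the gamut problem, and Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs of two auxiliary lemmas.

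\section{Dynamic Optimal Transport of Color Images}\label{sec:model}

Let $\Omega$ be a torus $\R^d/(R\mathbb Z)^d$ or a compact convex subset of $\R^d$ with nonempty interior. For $n\ge2$, let $\mathcal P$ be the set of tuples $f=(f^1,\dots,f^n)$ of nonnegative measures on $\Omega$ of total mass one. Everything below is homogeneous, so any other common mass would do. We write $\|\cdot\|$ for the total variation norm, summed over the components. The entropy is
\[
\Ent(f):=\sum_{i}\int f^i\log f^i\dd x
\]
if all $f^i$ have densities, and $+\infty$ otherwise. It is weakly lower semicontinuous.

The channels are the vertices of a strongly connected directed graph. Each edge $e=(i,j)$ carries a \emph{mobility} $\theta_e\colon[0,\infty)^n\to[0,\infty)$ which is continuous, concave, positively homogeneous of degree one, and positive on $(0,\infty)^n$. We assume that each $\theta_e$ is of one of the following types:
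\begin{itemize}
\item $\theta_e$ is Lipschitz continuous;
\item $\theta_e$ is a \emph{strictly concave mean}, i.e., $\theta_e(r)=\vartheta_e(r_i,r_j)$ and $s\mapsto\vartheta_e(s,1-s)$ is strictly concave on $[0,1]$.
\end{itemize}
In formulas involving an edge $e$, the letters $i$ and $j$ denote its tail and its head.

Let $J(x,y):=|x|^2/(2y)$ for $y>0$, $J(0,0):=0$, and $J:=+\infty$ otherwise. Set
\[
L(f,m,w):=\sum_i J(m^i,f^i)+\sum_e J\bigl(w^e,\theta_e(f)\bigr)\qquad\text{if } f\ge0,\ w\ge0,
\]
and $L:=+\infty$ otherwise. Each summand is convex, lower semicontinuous and positively homogeneous. Homogeneous functions are applied to measures by taking densities with respect to any dominating measure. By Jensen's inequality, the integral of each summand does not increase if all measures are convolved with the same probability density or pushed forward by the same map.

A \emph{path} consists of a weakly continuous curve $(f_t)_{t\in[0,1]}$ in $\mathcal P$ and Borel families of measures $m_t^i$, $w_t^e$ with finite energy
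\[
E(f,m,w):=\int_0^1\mathcal L(t)\dd t,\qquad \mathcal L(t):=\int_\Omega L(f_t,m_t,w_t),
\]
which solve the continuity equation
\begin{equation}\label{eq:cont}
\partial_t f^i+\dv m^i=(Dw)^i:=\sum_{e=(k,i)}w^e-\sum_{e=(i,k)}w^e .
\end{equation}
The equation is tested with all functions in $C^1([0,1]\times\Omega)$, so there is no flux over the boundary. Finite energy implies
\[
m^i=v^if^i,\qquad w^e=g^e\,\theta_e(f)
\]
with \emph{velocities} $v^i$ and \emph{exchange rates} $g^e\ge0$, and $\|m_t\|+\|w_t\|\le C\sqrt{\mathcal L(t)}$. We put $g^e:=0$ where $\theta_e(f)$ vanishes.

\medskip\noindent
\textbf{Color Transport Problem}: given $f_0,f_1\in\mathcal P$, find the minimizers of
\begin{equation}\label{eq:problem}
\tfrac12W(f_0,f_1)^2:=\inf\bigl\{E(f,m,w)\colon (f,m,w)\text{ is a path from }f_0\text{ to }f_1\bigr\}.
\end{equation}

\begin{remark}[Models]\label{rem:models}
A signed flux between two channels corresponds to two opposite edges with the same mobility. Thus the following models are included.

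i) \emph{The RGB model of} \cite{FLS16} with $p=2$, continuous in space and time. The color direction is a periodic grid with three cells of width $\frac13$. The fluxes $z_{i+1/2}$ on the cell faces are averaged to $\mu_i=\frac12(z_{i-1/2}+z_{i+1/2})$, which costs $J(\mu_i,f^i)$. Since the indices are taken modulo $3$, the color divergence equals
\[
3(z_{i+1/2}-z_{i-1/2})=6(\mu_{i+1}-\mu_{i-1}).
\]
Hence $6\mu_k$ is a flux between the two channels other than $k$, and
\[
\theta_{(i,j)}(r)=36\,r_k,\qquad\{i,j,k\}=\{1,2,3\}.
\]
So the exchange of two colors is catalyzed by the third one.

ii) \emph{The upwind model of} \cite{CGT18}, where $\theta_e(r)=\kappa_er_i$ with $\kappa_e>0$.

iii) \emph{Weighted means} \cite{CGT18,CGN25}, where $\theta_e(r)=\kappa_e\vartheta(r_i,r_j)$. The arithmetic mean is Lipschitz. The harmonic mean, the geometric mean and the logarithmic mean $\Lambda(a,b)=(a-b)/(\log a-\log b)$ are strictly concave and bounded above by $\Lambda$.
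\end{remark}

The Hamiltonian of the exchange is
\[
\mathcal H(r,p):=\tfrac12\sum_e\theta_e(r)\,(p_j-p_i)_+^2 .
\]
We call $\varphi\in C^1([0,1]\times\Omega;\R^n)$ a \emph{subsolution} if
\begin{equation}\label{eq:sub}
\sum_ir_i\bigl(\partial_t\varphi_i+\tfrac12|\nabla\varphi_i|^2\bigr)+\mathcal H(r,\varphi)\le0\qquad\text{for all }r\in[0,\infty)^n,
\end{equation}
and we set $\Phi(\varphi):=\langle\varphi(1),f_1\rangle-\langle\varphi(0),f_0\rangle$. The first lemma collects facts of a standard kind. It is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:basic}
{\rm i)} $W$ is bounded on $\mathcal P\times\mathcal P$ and satisfies the triangle inequality.

{\rm ii)} Problem \eqref{eq:problem} has a minimizer, and its value is the supremum of $\Phi$ over all subsolutions. Every path from $f_0$ to $f_1$ and every subsolution satisfy
\begin{equation}\label{eq:gap}
E(f,m,w)-\Phi(\varphi)\ge\frac12\int_0^1\sum_e\int\bigl(g^e-(\varphi_j-\varphi_i)_+\bigr)^2\dd\theta_e(f_t)\dd t .
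\end{equation}

{\rm iii)} If $\Omega$ is convex, then it embeds into a torus $\T$ such that each minimizer in $\Omega$ is a minimizer in $\T$.
\end{lemma}

We will work under any one of three hypotheses:
\begin{itemize}
\item[(H1)] every $\theta_e$ is a strictly concave mean with $\theta_e(r)\le C\Lambda(r_i,r_j)$;
\item[(H2)] every $\theta_e$ is of upwind type, $\theta_e(r)=\kappa_er_i$;
\item[(H3)] there is $c>0$ such that $f_0^i\ge c\dd x$ on $\Omega$ for all $i$.
\end{itemize}
The second lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:rates}
The exchange rates of every minimizer satisfy $g_t^e\le C/(t(1-t))$ almost everywhere. Under {\rm(H2)} or {\rm(H3)} they satisfy
\[
g_t^e\le C\bigl(t^{-d/(d+2)}+(1-t)^{-1}\bigr).
\]
\end{lemma}

Now we can state the main result.

\begin{theorem}\label{thm:main}
Let $f_0,f_1\in\mathcal P$.

{\rm i)} Assume $\Ent(f_0)<\infty$ and one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}. Then \eqref{eq:problem} has exactly one minimizer. Its entropy is locally bounded on $[0,1)$, and $t\mapsto f_t$ is continuous from $[0,1)$ to $L^1(\Omega;\R^n)$.

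{\rm ii)} Without these assumptions, two minimizers whose measures $f_t$ agree at one time $t\in(0,1)$ are identical. In particular, the restriction of a minimizer to a proper subinterval of $[0,1]$ is the only minimizer between its endpoints.
\end{theorem}

\begin{remark}\label{rem:sharp}
Some condition on $f_0$ is needed in i), as for gray values. Also the hypotheses (H1)--(H3) cannot simply be omitted. Let $n=4$ and connect each channel $k\in\{2,3\}$ with the channels $1$ and $4$, in both directions, with the mobility $r_k$. Let $f_0$ and $f_1$ be constant images in the pure colors $1$ and $4$. Take a minimizer, add up the measures and fluxes belonging to the channels $2$ and $3$, and redistribute them in the ratio $s:(1-s)$. Since $J$ is subadditive and homogeneous, the result is a minimizer for every $s\in[0,1]$. These minimizers are distinct, because no exchange is possible if $f^2+f^3\equiv0$.
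\end{remark}

\section{Gaussian Blur of a Minimizer}\label{sec:blur}

By Lemma~\ref{lem:basic}\,iii) we may regard a minimizer $(f,m,w)$ as a minimizer on a torus $\T$. We abbreviate $W:=W(f_0,f_1)$. Let $\gamma_\sigma$ be the periodized Gaussian density with covariance $\sigma^2\mathrm{Id}$, so that $\partial_\sigma\gamma_\sigma=\sigma\Delta\gamma_\sigma$.

It is convenient to use probabilistic notation. For fixed $t$, let $(X,I)$ be a random point of $\T\times\{1,\dots,n\}$ with law $f_t$, and let $Z$ be an independent standard Gaussian vector in $\R^d$. Set
\[
Y:=X+\sigma Z,\qquad V:=v_t^I(X),\qquad F_i:=f_t^i*\gamma_\sigma .
\]
Then $(Y,I)$ has the density $F$. For a random variable $\zeta$ we write $\hat\zeta:=\E[\zeta\mid Y,I]$, and we also regard $\hat\zeta$ as a tuple of functions $\hat\zeta_i$ on $\T$. Each $F_i$ is either positive or identically zero. In the second case we put $\hat\zeta_i:=0$.

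A tuple of functions $\xi^i\in L^2(f_t^i)$ is identified with the random variable $\xi=\xi^I(X)$. Then $F_i\hat\xi_i=(\xi^if_t^i)*\gamma_\sigma$, and Gaussian integration by parts gives $\sigma\nabla(F_i\hat\xi_i)=-F_i\,\widehat{(\xi Z)}_i$. Consequently,
\begin{equation}\label{eq:grad}
\sigma\nabla F_i=-F_i\hat Z_i,\qquad \sigma\nabla\hat\xi=-\E\bigl[(\xi-\hat\xi)Z\mid Y,I\bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:mmse}
\E|\xi-\hat\xi|^2\to0\qquad\text{as }\sigma\to0 .
\end{equation}
Indeed, for continuous $\psi$ the left-hand side is at most $\E|\xi-\psi^I(Y)|^2$, which tends to $\|\xi-\psi\|_{L^2(f_t)}^2$, and continuous functions are dense.

Now let $\sigma=\sigma(t)$ be a positive Lipschitz function of time. We define
\[
U:=V+\sigma'Z,\qquad G(t):=\E|V-\hat V|^2,\qquad\Gamma(t):=\E|V|^2-\E|\hat U|^2 .
\]
Thus $\Gamma/2$ is the kinetic energy saved by the blur. From $\E|U|^2=\E|V|^2+d\sigma'^2$ and from $\E|V|^2=G+\E|\hat U-\sigma'\hat Z|^2$ we obtain
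\begin{align}
\Gamma&=\E|U-\hat U|^2-d\,\sigma'^2,\label{eq:Gamma1}\\
\Gamma&=G-2\sigma'\,\E[\hat U\cdot\hat Z]+\sigma'^2\,\E|\hat Z|^2.\label{eq:Gamma2}
\end{align}

\begin{lemma}\label{lem:blur}
{\rm i)} For $0<\tau<1$ and every positive Lipschitz function $\sigma$ on $[0,\tau]$,
\begin{equation}\label{eq:onesided}
\int_0^\tau\Gamma\dd t\le\frac{d\,\sigma(\tau)^2}{1-\tau}+2\sqrt d\,W\sigma(0).
\end{equation}
{\rm ii)} For $0<s<\tau<1$ and constant $\sigma>0$,
\begin{equation}\label{eq:sobolev}
\int_s^\tau G\dd t\le4d\,\sigma^2\Bigl(\frac1s+\frac1{1-\tau}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
First let $\sigma$ be positive and Lipschitz on $[0,1]$. By \eqref{eq:grad} we have $m^i*\gamma_\sigma-\sigma\sigma'\nabla F_i=F_i\hat U_i$. Hence the blurred curve solves
\begin{equation}\label{eq:contF}
\partial_tF_i+\dv(F_i\hat U_i)=\bigl(D(w*\gamma_\sigma)\bigr)^i .
\end{equation}
Its kinetic energy is $\frac12\E|\hat U|^2$, and its exchange energy is at most that of the minimizer. Therefore
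\[
W\bigl(F(0),F(1)\bigr)^2\le W^2-\int_0^1\Gamma\dd t .
\]
Moving each point along the segment between $X$ and $X+\sigma Z$ shows that a measure and its blur have distance at most $\sqrt d\,\sigma$, in either order. By the triangle inequality, $W(F(0),F(1))\ge W-\sqrt d\,(\sigma(0)+\sigma(1))$. We conclude that
\begin{equation}\label{eq:master}
\int_0^1\Gamma\dd t\le2\sqrt d\,W\bigl(\sigma(0)+\sigma(1)\bigr).
\end{equation}

i) Extend $\sigma$ affinely to $[\tau,1]$ with $\sigma(1)=\eta$. On this interval use $\Gamma\ge-d\sigma'^2$, which follows from \eqref{eq:Gamma1}, and let $\eta\to0$ in \eqref{eq:master}.

ii) Extend $\sigma$ affinely to $[0,s]$ and $[\tau,1]$ with $\sigma(0)=\sigma(1)=\eta$. Since $V-\hat V=(U-\hat U)-\sigma'(Z-\hat Z)$, identity \eqref{eq:Gamma1} gives $0\le G\le2\Gamma+4d\sigma'^2$. Integrate over $[0,1]$, apply \eqref{eq:master} and let $\eta\to0$.
\end{proof}

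For a smooth positive path, $G/\sigma^2$ tends to $\sum_i\int|\nabla v^i|^2\dd f^i$ as $\sigma\to0$. So \eqref{eq:sobolev} is a Sobolev estimate in a form which makes sense for arbitrary measures.

\section{Entropy Bound and Uniqueness}\label{sec:proof}

Uniqueness will follow from two facts. The entropy bound implies that every minimizer attains its initial value in $L^1$. The comparison estimate shows that two minimizers which are close in $L^1$ at a positive time remain so.

\subsection{Entropy Bound}

\begin{proposition}\label{prop:entropy}
Let $(f,m,w)$ be a minimizer with $\Ent(f_0)<\infty$. Assume that
\begin{itemize}
\item[{\rm a)}] $\theta_e(r)\le C\Lambda(r_i,r_j)$ for all $e$, or
\item[{\rm b)}] $g_t^e\le b(t)$ for all $e$, where $b\in L^q_{\rm loc}([0,1))$ for some $q>1$.
\end{itemize}
Then $\Ent(f_t)$ is locally bounded on $[0,1)$, and $\|f_t-f_0\|\to0$ as $t\to0$.
\end{proposition}

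\begin{proof}
Exchange with an almost empty channel makes the derivative of the entropy singular. We therefore regularize the logarithm at a level which grows with time. For $\varepsilon,\eta\in(0,1]$ let
\[
\delta(t):=t+\eta,\qquad\sigma(t):=\sqrt{2\varepsilon\delta(t)},\qquad\text{so that}\qquad\sigma\sigma'=\varepsilon,\quad\frac{\sigma'}{\sigma}=\frac1{2\delta}.
\]
All constants $C$ below are independent of $\varepsilon$ and $\eta$. Set
\[
\psi_\delta(r):=r\log(r+\delta),\qquad S(t):=\sum_i\int\psi_{\delta}(F_i)\dd y,\qquad\chi_i:=\frac{\delta}{F_i+\delta}\in(0,1],
\]
and write $\chi=\chi_I(Y)$. We have $F_i\psi_\delta''(F_i)=1-\chi_i^2$ and $0\le\psi_\delta''(r)\le2/(r+\delta)$. The function $S$ is absolutely continuous, and \eqref{eq:contF} and \eqref{eq:grad} yield
\begin{equation}\label{eq:dS}
S'=-\frac1\sigma\E\bigl[(1-\chi^2)\,\hat U\cdot\hat Z\bigr]+Q+\sum_i\int\frac{F_i}{F_i+\delta}\dd y,
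\end{equation}
where
\[
Q:=\sum_e\int(w^e*\gamma_\sigma)\bigl(\psi_\delta'(F_j)-\psi_\delta'(F_i)\bigr)\dd y .
\]
The last term in \eqref{eq:dS} is at most $n|\T|$.

\emph{Step 1: the transport term.} We split it as
\[
-\frac1\sigma\E[\hat U\cdot\hat Z]+\frac{\sigma'}\sigma\E\bigl[\chi^2|\hat Z|^2\bigr]+\frac1\sigma\E\bigl[\chi^2\,\hat V\cdot\hat Z\bigr].
\]
By \eqref{eq:Gamma2}, the first summand is at most $(\Gamma-G)/(2\varepsilon)$. The second is at most $\E[\chi^2|Z|^2]/(2\delta)$. For the third we use $\chi_i^2\nabla F_i=\nabla(\chi_iF_i)$, integrate by parts, and apply both identities in \eqref{eq:grad}:
\begin{align*}
\frac1\sigma\E\bigl[\chi^2\,\hat V\cdot\hat Z\bigr]
&=-\sum_i\int\hat V_i\cdot\nabla(\chi_iF_i)\dd y=\E\bigl[\chi\dv\hat V\bigr]\\
&=-\frac1\sigma\E\bigl[\chi\,(V-\hat V)\cdot Z\bigr]\le\frac{G}{2\varepsilon}+\frac{\E[\chi^2|Z|^2]}{4\delta}.
\end{align*}
Thus the terms containing $G$ cancel. Further, $\E\chi^4\le\E\chi=\sum_i\int\chi_iF_i\dd y\le n|\T|\delta$, so that $\E[\chi^2|Z|^2]\le C\sqrt\delta$ by the Cauchy--Schwarz inequality. Since $t\le\delta\le2$, we arrive at
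\begin{equation}\label{eq:dS2}
S'\le\frac{\Gamma}{2\varepsilon}+\frac{C}{\sqrt t}+Q .
\end{equation}

\emph{Step 2: the exchange term.} Let $\ell_e:=|\log(F_j+\delta)-\log(F_i+\delta)|$ and $F_*:=\max_kF_k$. The bound on $\psi_\delta''$ gives $Q\le2\sum_e\int(w^e*\gamma_\sigma)\,\ell_e\dd y$. Since $\ell_e\le\log(1+F_*/\delta)$, we have
\[
\int F_*\ell_e\dd y\le\sum_k\int F_k\log\Bigl(1+\frac{F_k}\delta\Bigr)\dd y=S+\log\frac1\delta=:K .
\]
In case b) we have $w^e*\gamma_\sigma\le Cb(t)F_*$, and hence $Q\le Cb(t)K$. In case a), the monotonicity of $\Lambda$ gives
\[
\theta_e(F)\,\ell_e^2\le C\Lambda(F_i+\delta,F_j+\delta)\,\ell_e^2=C|F_i-F_j|\,\ell_e\le CF_*\ell_e .
\]
Together with $\int J(w^e*\gamma_\sigma,\theta_e(F))\dd y\le\mathcal L(t)$ and the Cauchy--Schwarz inequality, this yields $Q\le C\sqrt{\mathcal L(t)K}$.

Put $\tilde S:=S+n|\T|\ge0$. In both cases we have shown
\begin{equation}\label{eq:Q}
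Q\le b_1(t)\bigl(1+\tilde S+\log\tfrac1t\bigr),
\end{equation}
where $b_1=Cb$ or $b_1=C\sqrt{\mathcal L}$. This function does not depend on $\varepsilon,\eta$ and lies in $L^q_{\rm loc}([0,1))$ for some $q>1$.

\emph{Step 3: conclusion.} By \eqref{eq:onesided}, for $t\le\tau<1$,
\[
\frac1{2\varepsilon}\int_0^t\Gamma\le\frac{d(\tau+\eta)}{1-\tau}+W\sqrt{2d\eta/\varepsilon}.
\]
Hence \eqref{eq:dS2}, \eqref{eq:Q} and Gronwall's lemma give
\[
\tilde S(\tau)\le\Bigl(\tilde S(0)+\frac{d(\tau+\eta)}{1-\tau}+W\sqrt{2d\eta/\varepsilon}+\varrho(\tau)\Bigr)\exp\int_0^\tau b_1\dd t,
\]
where $\varrho(\tau):=C\sqrt\tau+\int_0^\tau b_1(t)(1+\log\frac1t)\dd t$ is finite and tends to zero with $\tau$.

Since $\psi_\eta$ is convex, $S(0)\le\sum_i\int\psi_\eta(f_0^i)\dd x$, and the right-hand side tends to $\Ent(f_0)$ as $\eta\to0$. On the other hand, $S(\tau)\ge\Ent(f_\tau*\gamma_{\sigma(\tau)})$. We let first $\eta\to0$ and then $\varepsilon\to0$. Lower semicontinuity gives
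\begin{equation}\label{eq:entropy}
\Ent(f_\tau)+n|\T|\le\Bigl(\Ent(f_0)+n|\T|+\frac{d\,\tau}{1-\tau}+\varrho(\tau)\Bigr)\exp\int_0^\tau b_1\dd t .
\end{equation}
This is the asserted local bound, and it shows $\limsup_{t\to0}\Ent(f_t)\le\Ent(f_0)$. Pinsker's inequality, applied to $f_t$ and $f_0$ relative to their average, gives
\[
\tfrac14\|f_t-f_0\|^2\le\Ent(f_t)+\Ent(f_0)-2\Ent\bigl(\tfrac12(f_t+f_0)\bigr).
\]
As $f_t\to f_0$ weakly, the upper limit of the right-hand side is at most zero.
\end{proof}

\subsection{Comparison of Two Minimizers}

In this subsection $f_0$ and $f_1$ are arbitrary measures in $\mathcal P$.

\begin{proposition}\label{prop:compare}
Let $(f_\pm,m_\pm,w_\pm)$ be two minimizers of \eqref{eq:problem}, and let $(f,m,w)$ be their average. Assume that its exchange rates are bounded by a continuous function $b$ on $(0,1)$. Then $h:=\frac12(f_+-f_-)$ satisfies
\[
\|h_\tau\|\le\|h_s\|\exp\Bigl(C_0\Bigl|\int_s^\tau b\dd t\Bigr|\Bigr)\qquad\text{for all }s,\tau\in(0,1).
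\]
The constant $C_0$ depends only on the mobilities, and $C_0=0$ under {\rm(H1)}.
\end{proposition}

\begin{proof}
\emph{Step 1: consequences of convexity.} The average is a minimizer. Hence each summand of $L$ satisfies the midpoint convexity inequality with equality, for almost every $t$ and almost everywhere with respect to $\sum_kf_t^k$. Pointwise statements below refer to densities with respect to this measure. As in \cite[Proposition~3]{FLS16}, equality for $J$ forces equal quotients. In addition, $J(x,\cdot)$ is strictly decreasing if $x\ne0$. Therefore
\begin{equation}\label{eq:equal}
m_\pm^i=v^if_\pm^i,\qquad w_\pm^e=g^e\theta_e(f_\pm),\qquad\theta_e(f_+)+\theta_e(f_-)=2\theta_e(f)\ \text{ where }w^e>0 .
\end{equation}
Write $h^i=u^if^i$ with $|u^i|\le1$, and let $k^e:=\frac12(w_+^e-w_-^e)$, so that $|k^e|\le w^e$. Then
\begin{equation}\label{eq:conth}
\partial_th^i+\dv(h^iv^i)=(Dk)^i .
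\end{equation}

We claim that $k^e=k_1^e+k_2^e$, where $|k_2^e|\le w^e$ and
\begin{equation}\label{eq:split}
\|k_1^e\|\le Cb(t)\|h_t\|,\qquad k_2^e\text{ is concentrated on }\{f^i>0,\ f^j>0,\ u^i=u^j\}.
\end{equation}
If $\theta_e$ is a strictly concave mean, let $k_2^e$ be the restriction of $k^e$ to $\{f^if^j>0\}$. Where $w^e>0$, the last identity in \eqref{eq:equal} and strict concavity show that $(f_+^i,f_+^j)$ and $(f_-^i,f_-^j)$ are proportional. On $\{f^if^j>0\}$ this means $u^i=u^j$. On $\{f^i=0\}$ we have $k^e=g^e\vartheta_e(0,1)h^j$, and on $\{f^j=0\}$ we have $k^e=g^e\vartheta_e(1,0)h^i$. This proves \eqref{eq:split}. Under (H1) the mean vanishes on the axes, so that $k_1^e=0$. For the remaining edges $\theta_e$ is Lipschitz, and we take $k_1^e:=k^e$.

\emph{Step 2: renormalization.} We blur the average with a constant $\sigma>0$. Then $h^i*\gamma_\sigma=F_i\hat u_i$. For $\alpha>0$ set
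\[
\beta(z):=\sqrt{z^2+\alpha^2},\qquad\beta_0(z):=\beta(z)-z\beta'(z),\qquad N(t):=\E\beta(\hat u)=\sum_i\int F_i\beta(\hat u_i)\dd y .
\]
We have $|\beta'|\le1$, $0\le\beta''\le1/\alpha$, $0\le\beta_0\le\alpha$ and $\beta_0'(z)=-z\beta''(z)$. The integrand of $N$ is a Lipschitz function of the pair $(F_i,F_i\hat u_i)$, and it is smooth away from the origin. So for almost every $t$,
\[
\partial_t\bigl(F_i\beta(\hat u_i)\bigr)=\beta'(\hat u_i)\,\partial_t(F_i\hat u_i)+\beta_0(\hat u_i)\,\partial_tF_i .
\]
This also holds at almost all times with $F_i\equiv0$, since all three time derivatives vanish there. We insert \eqref{eq:cont} and \eqref{eq:conth}, convolved with $\gamma_\sigma$, and integrate by parts. The result is $N'=T_1+T_2+T_3$ with
\begin{align*}
T_1&:=\E\bigl[\beta''(\hat u)\,(u-\hat u)\,\nabla\hat u\cdot V\bigr],\\
T_2&:=\sum_e\int(k^e*\gamma_\sigma)\bigl(\beta'(\hat u_j)-\beta'(\hat u_i)\bigr)\dd y,\\
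T_3&:=\sum_e\int(w^e*\gamma_\sigma)\bigl(\beta_0(\hat u_j)-\beta_0(\hat u_i)\bigr)\dd y .
\end{align*}
Fix $0<s<\tau<1$.

The term $T_1$ is the commutator. Since $u-\hat u$ has conditional mean zero, we may replace $V$ by $V-\hat V$ in it. By \eqref{eq:grad},
\[
\sigma^2\,\E|\nabla\hat u|^2\le\omega_\sigma(t):=\E\bigl[|u-\hat u|^2|Z|^2\bigr].
\]
We have $\omega_\sigma\le4d$. Since $|u-\hat u|\le2$, relation \eqref{eq:mmse} implies $\omega_\sigma(t)\to0$ for every $t$. Hence \eqref{eq:sobolev} and dominated convergence give
\[
\int_s^\tau|T_1|\dd t\le\frac2\alpha\Bigl(\int_s^\tau\omega_\sigma\dd t\Bigr)^{1/2}\Bigl(\int_s^\tau\frac{G}{\sigma^2}\dd t\Bigr)^{1/2}\longrightarrow0\qquad\text{as }\sigma\to0 .
\]

By \eqref{eq:split}, the measures $k_1^e$ contribute at most $C_0b(t)\|h_t\|$ to $|T_2|$. The contribution of $k_2^e$ is
\[
\int\E\bigl[\beta'(\hat u_j(x+\sigma Z))-\beta'(\hat u_i(x+\sigma Z))\bigr]\dd k_2^e(x).
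\]
By \eqref{eq:mmse}, $\hat u_i(x+\sigma Z)\to u^i(x)$ in measure with respect to the product of $f_t^i$ and the law of $Z$, and likewise for $j$. The measure $|k_2^e|$ is absolutely continuous with respect to both $f_t^i$ and $f_t^j$, and it is concentrated on $\{u^i=u^j\}$. Therefore this contribution tends to zero for almost every $t$. It is dominated by the integrable function $2\|w_t\|$.

Finally, $|T_3|\le\alpha\|w_t\|$, and $N(t)\to\E\beta(u)$ by \eqref{eq:mmse}. We let first $\sigma\to0$ and then $\alpha\to0$. Since $\E|u|=\|h_t\|$, we obtain
\[
\bigl|\|h_\tau\|-\|h_s\|\bigr|\le C_0\int_s^\tau b(t)\|h_t\|\dd t .
\]
Gronwall's lemma, forward and backward in time, finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider two minimizers and let $h$ be as above. By \eqref{eq:equal}, they are identical as soon as $h=0$.

ii) Apply Proposition~\ref{prop:compare} with $b(t)=C/(t(1-t))$ from Lemma~\ref{lem:rates}. If $h$ vanishes at one time in $(0,1)$, then it vanishes at all times. For the second assertion, replace the minimizer on the subinterval by any other minimizer between the same endpoints. The resulting path is again minimal and agrees with the original one at a time in $(0,1)$.

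i) Proposition~\ref{prop:entropy} applies to every minimizer: case a) holds under (H1), and by Lemma~\ref{lem:rates} case b) holds under (H2) and (H3), with $q=1+1/d$. Thus the entropy is locally bounded on $[0,1)$, and $\|h_s\|\to0$ as $s\to0$. Now let $s\to0$ in Proposition~\ref{prop:compare}. The exponential factor stays bounded, because $C_0=0$ under (H1) and $b$ is integrable at zero otherwise. Hence $h=0$.

It remains to prove $L^1$-continuity at $t_0\in(0,1)$. After rescaling time, the restriction to $[t_0,1]$ is a minimizer. So is the time reversal of the restriction to $[0,t_0]$, for the graph whose edges are reversed and keep their mobilities. Both start from $f_{t_0}$, which has finite entropy. Both satisfy b) by the first bound in Lemma~\ref{lem:rates}. Proposition~\ref{prop:entropy} gives continuity from the right and from the left. \qed

\section{The Gamut Problem}\label{sec:gamut}

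For gray values on a convex domain we have $\|f_t\|_\infty\le\max\{\|f_0\|_\infty,\|f_1\|_\infty\}$ by \cite{Mc97}. We show that this property is lost in every model of Remark~\ref{rem:models}. In this section the common mass of the images is not normalized.

\begin{theorem}\label{thm:gamut}
Let $\Omega=[0,1]^d$, and let the mobilities be real analytic on $(0,\infty)^n$. Then there are real analytic images $f_0,f_1\colon\Omega\to(0,1)^n$ of equal mass such that the unique minimizer of \eqref{eq:problem} satisfies $f_{1/2}^1>1$ on a nonempty open set.
\end{theorem}

\begin{proof}
All functions will depend only on $t$ and on the first coordinate $x$. Consider
\begin{equation}\label{eq:geo}
\partial_tf^i+\partial_x(f^i\partial_x\varphi_i)=\mathcal H_{p_i}(f,\varphi),\qquad
\partial_t\varphi_i+\tfrac12(\partial_x\varphi_i)^2+\mathcal H_{r_i}(f,\varphi)=0,
\end{equation}
where subscripts of $\mathcal H$ denote partial derivatives. Let $(f,\varphi)$ be a smooth solution with $f>0$ and with $\partial_x\varphi=0$ at $x=0,1$. Then $m^i=f^i\nabla\varphi_i$ and $w^e=\theta_e(f)(\varphi_j-\varphi_i)_+$ define a path. By concavity and homogeneity, $\mathcal H(r,\varphi)\le\sum_ir_i\mathcal H_{r_i}(f,\varphi)$, with equality at $r=f$. Hence $\varphi$ is a subsolution and $E=\Phi(\varphi)$. By \eqref{eq:gap}, the path is a minimizer on any compact time interval on which it exists.

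We prescribe at $t=0$
\[
f^1=3+\cos\pi x,\qquad f^i=1\quad(i\ge2),\qquad\varphi_i=-i+A_i\,\frac{1-\cos N\pi x}{(N\pi)^2}.
\]
At $x=0$ these data equal $r=(4,1,\dots,1)$ and $p=(-1,\dots,-n)$. Since some edge enters the first channel,
\[
\lambda:=\mathcal H_{p_1}(r,p)=\sum_{e=(i,1)}\theta_e(r)\,(i-1)>0 .
\]
We choose $A_1:=\lambda/4$ and $A_i:=a$ for $i\ge2$, where $a$ is fixed below. Then we take an integer $N$ so large that the $\varphi_i(0,x)$ are pairwise distinct for all $x$. Near these data $\mathcal H$ is analytic. With $\partial_x\varphi$ as an additional unknown, \eqref{eq:geo} is a first order system. The Cauchy--Kovalevskaya theorem provides an analytic solution for small $|t|$. By its uniqueness, the solution is even and $2$-periodic in $x$, so the boundary condition holds.

On the line $x=0$ all first $x$-derivatives of $f$ and $\varphi$ vanish. With $A_i(t):=\partial_x^2\varphi_i(t,0)$ we obtain there
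\[
\dot f^i=\mathcal H_{p_i}-f^iA_i,\qquad\dot\varphi_i=-\mathcal H_{r_i},\qquad
\dot A_1=-A_1^2-\sum_k\mathcal H_{r_1p_k}A_k-\sum_k\mathcal H_{r_1r_k}\partial_x^2f^k .
\]
At $t=0$ we have $\dot f^1=0$, and
\[
\ddot f^1=\sum_k\mathcal H_{p_1r_k}\dot f^k+\sum_k\mathcal H_{p_1p_k}\dot\varphi_k-r_1\dot A_1 .
\]
This is an affine function of $a$ which does not depend on $N$. Homogeneity in $r$ gives $\sum_kr_k\mathcal H_{p_1r_k}=\lambda$. Invariance under adding a constant to $p$ gives $\sum_k\mathcal H_{r_1p_k}=0$. So the coefficient of $a$ is
\[
-\sum_{k\ge2}r_k\mathcal H_{p_1r_k}+r_1\sum_{k\ge2}\mathcal H_{r_1p_k}=-(\lambda-r_1\mathcal H_{p_1r_1})-r_1\mathcal H_{r_1p_1}=-\lambda<0 .
\]
We fix $a$ so large that $\ddot f^1<0$.

At the origin we also have $\partial_x^2f^1=-\pi^2$ and $\partial_t\partial_xf^1=0$. Thus $f^1$ has a strict local maximum in $(t,x)$ there, with the value $4$. At $t=0$ all other values of $f$ on $[0,1]$ are smaller than $4$. By compactness, for small $\tau>0$ the solution is positive on $[-\tau,\tau]\times[0,1]$, and there is $M<4$ with $f^i(\pm\tau,x)<M$ for all $i$ and $x$. Divide the path by $M$ and rescale $[-\tau,\tau]$ to $[0,1]$. Both operations preserve minimality, and the new minimizer has the asserted properties. It is unique by Theorem~\ref{thm:main} with (H3).
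\end{proof}

The mechanism is visible in the proof. The first channel receives mass from the others while these expand rapidly. Its growth is thereby reversed, and it peaks at an intermediate time. So violations of the range can occur in the exact model, without any discretization error.

\section{Summary and Conclusions}\label{sec:concl}

We have proved the following for the dynamic transport of color images with quadratic cost:
\begin{itemize}
\item[i)] From an image of finite entropy, the interpolation to any measure is unique under each of the hypotheses (H1)--(H3). For $t<1$ it is an $L^1$-continuous curve of densities of finite entropy.
\item[ii)] Between arbitrary measures, distinct minimizers never meet at an intermediate time. Under (H1), their total variation distance is even constant on $(0,1)$.
\item[iii)] None of the usual models preserves the RGB cube.
\end{itemize}
Several questions are not settled here.
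\begin{enumerate}
\item[1)] For gray values, absolute continuity of $f_0$ suffices for uniqueness. We do not know whether it can replace finite entropy in Theorem~\ref{thm:main}. Nor do we know whether (H3) is needed for the RGB model or the arithmetic mean. By Remark~\ref{rem:sharp}, removing it would require more than the linearity of their mobilities.
\item[2)] It is open whether the interpolation between bounded images is bounded. We only obtain the $L\log L$ estimate \eqref{eq:entropy}.
\item[3)] Identity \eqref{eq:Gamma2} relies on the exponent $p=2$. We make no claim about the exponents $p<2$, the unbalanced models, or the fully discrete problems of \cite{FLS16}.
\end{enumerate}

\appendix
\section{Existence and Duality}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
i) Running a path in time $T$ divides its energy by $T$. Concatenating two paths with optimal durations gives the triangle inequality.

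For the bound, fix $x_0\in\Omega$. Moving all mass to $x_0$ along segments, or back, contributes at most $\operatorname{diam}\Omega$ to $W$. It remains to connect a probability vector $r\in\R^n$ with $\bar r=(\frac1n,\dots,\frac1n)$ at the point $x_0$. By strong connectivity there is $z\ge0$, bounded independently of $r$, with $Dz=\bar r-r$. The curve $r(t)=(1-t^2)r+t^2\bar r$ has the flux $2tz$, and $\theta_e(r(t))\ge t^2\theta_e(\bar r)$ by concavity. So its energy is at most $2\sum_e(z^e)^2/\theta_e(\bar r)$. The way back is treated in the same manner, with $Dz=r-\bar r$.

ii) Testing \eqref{eq:cont} with $\varphi$ gives
\[
\Phi(\varphi)=\int_0^1\Bigl(\sum_i\int(\partial_t\varphi_i+v^i\cdot\nabla\varphi_i)\dd f_t^i+\sum_e\int g^e(\varphi_j-\varphi_i)\dd\theta_e(f_t)\Bigr)\dd t .
\]
Insert \eqref{eq:sub} with the density of $f_t$ as $r$, use $g^e\ge0$, and complete the squares. This proves \eqref{eq:gap}.

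Let $A\varphi:=(\partial_t\varphi,\nabla\varphi,(\varphi_j-\varphi_i)_e)$. The function $L$ is the support function of the closed convex set $\mathcal K:=\{y\colon y\cdot z\le L(z)\text{ for all }z\}$. Maximizing over the flux variables shows that \eqref{eq:sub} means $A\varphi\in\mathcal K$. For $\varphi_i=-t$, the value of $A\varphi$ is an interior point of $\mathcal K$. By \cite{Ro71}, the support function of the set of continuous $\mathcal K$-valued functions on $[0,1]\times\Omega$ is $\mu\mapsto\int L(\mu)$. Hence the Fenchel--Rockafellar theorem gives
\[
\sup\{\Phi(\varphi)\colon A\varphi\in\mathcal K\}=\min\Bigl\{\int L(\mu)\colon A^*\mu=\Phi\Bigr\},
\]
where $\mu=(f,m,w)$ ranges over measures on $[0,1]\times\Omega$. The value is finite by i). If $\mu$ is admissible and has finite cost, then $m$ and $w$ are absolutely continuous with respect to $\sum_if^i$. Testing with functions of $t$ shows that the time marginal of $\sum_if^i$ is the Lebesgue measure. So $\mu$ disintegrates in time. As in \cite[Lemma~8.1.2]{AGS08}, it has a weakly continuous representative, which is a path from $f_0$ to $f_1$.

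iii) After a translation, $\Omega\subset[0,R/2]^d$ for some $R$. Let $\T=\R^d/(R\mathbb Z)^d$. Compose $x\mapsto(\operatorname{dist}(x_l,R\mathbb Z))_{l=1}^d$ with the nearest point projection onto $\Omega$, and mollify. This gives smooth $1$-Lipschitz maps $\pi_k\colon\T\to\Omega$ which converge uniformly on $\Omega$ to the identity. A path in $\T$ is mapped to the path $(\pi_{k\#}f,\pi_{k\#}(\nabla\pi_k\,m),\pi_{k\#}w)$ in $\Omega$, whose energy is not larger. By the triangle inequality,
\[
W_\Omega(f_0,f_1)\le W_\T(f_0,f_1)+2\sup_\Omega|\pi_k-\mathrm{id}| .
\]
Every path in $\Omega$ is a path in $\T$, so the two distances agree.
\end{proof}

\section{Bounds for the Exchange Rates}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
By \eqref{eq:gap}, $g^e$ is the limit in $L^2(\theta_e(f_t)\dd t)$ of $(\varphi_j-\varphi_i)_+$ along any maximizing sequence of subsolutions. So it suffices to bound the members of one such sequence uniformly. Since zero is a subsolution, we may assume $\Phi(\varphi)\ge0$. After adding a constant we have $\langle\varphi(0),f_0\rangle=0\le\langle\varphi(1),f_1\rangle$.

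Apply \eqref{eq:gap} on a time interval $[s,t]$ to a minimizer between two Dirac masses. By Lemma~\ref{lem:basic}\,i),
\[
\varphi_k(t,y)-\varphi_i(s,x)\le\frac{C_1}{t-s}\qquad\text{for all }i,k,x,y.
\]
Integrating this against $f_0$ with $s=0$, and against $f_1$ with $t=1$, we get
\begin{equation}\label{eq:phibound}
-\frac{C_1}{1-t}\le\varphi_i(t,x)\le\frac{C_1}t .
\end{equation}
This proves the first assertion. For the second one we improve the upper bound.

Assume (H3). The functions $\varphi_i(0,\cdot)+C_1$ are nonnegative, and their integrals against $f_0^i$ add up to $C_1$. So their Lebesgue integrals are at most $C_1/c$. For $x\in\Omega$ and $\rho\le1$ we have $|B_\rho(x)\cap\Omega|\ge c'\rho^d$. Hence there is $y\in B_\rho(x)\cap\Omega$ with $\varphi_i(0,y)\le C\rho^{-d}$. Taking the $i$-th unit vector as $r$ in \eqref{eq:sub} shows $\partial_t\varphi_i+\frac12|\nabla\varphi_i|^2\le0$. Integration along the segment from $(0,y)$ to $(t,x)$ gives
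\[
\varphi_i(t,x)\le C\rho^{-d}+\frac{\rho^2}{2t}.
\]
The choice $\rho=t^{1/(d+2)}$ yields $\varphi_i(t,x)\le Ct^{-d/(d+2)}$.

Assume (H2). Then \eqref{eq:sub} is equivalent to
\[
\partial_t\varphi_i+\tfrac12|\nabla\varphi_i|^2+\tfrac12\sum_{e=(i,j)}\kappa_e(\varphi_j-\varphi_i)_+^2\le0\qquad\text{for each }i .
\]
Let $T\in C^1(\R)$ be concave and nondecreasing, with $T(z)=z$ for $z\le C_1$ and $T\le C_1+1$. Then $0\le T'\le1$ and $(T(\varphi_j)-T(\varphi_i))_+\le T'(\varphi_i)(\varphi_j-\varphi_i)_+$. Therefore $T(\varphi)$ is again a subsolution. By \eqref{eq:phibound} we have $T(\varphi(1))=\varphi(1)$, while $T(\varphi(0))\le\varphi(0)$. So the truncated sequence is still maximizing, and it satisfies $-C_1/(1-t)\le T(\varphi_i)\le C_1+1$.
\end{proof}

\end{document}
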